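# A short proof of the Dey–Wolsey classification for constrained two-row relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S\neq\emptyset$ be the set of integer points of a rational polyhedron in the plane. Let $K$ be a maximal $S$-free convex set that has an integer point in its interior and meets $\mathrm{conv}(S)$ in a bounded set. Dey and Wolsey determined when the inequality generated by $K$ is extreme, and bounded the order of $K$ in that case. We derive their whole theorem from one perturbation argument and one count modulo 2. The proof needs no theory of minimal inequalities, no reduction to a finite model, and no results on maximal lattice-free sets.

## 1 Introduction

The infinite group relaxations of Gomory and Johnson [9] produce cutting planes from rows of a simplex tableau. For two rows with free integer basic variables and continuous nonbasic variables, the extreme inequalities were described by Andersen et al. [1] and by Cornuéjols and Margot [7]. Johnson [10] confined the basic variables to a finite set, and Dey and Wolsey [8] allowed them to range over the integer points of a rational polyhedron. With two rows, their model is as follows.

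**Definition 1.1 ($R(f,S)$)** Let $P=\{x\in\mathbb R^2 \mid a^j\cdot x\le b^j,\ 1\le j\le c\}$, with $a^j\in\mathbb Z^2$ and $b^j\in\mathbb Z$, and suppose that $S=P\cap\mathbb Z^2$ is nonempty. For $f\in\mathbb R^2\setminus S$, the set $R(f,S)$ consists of the finitely supported functions $y:\mathbb R^2\to\mathbb R_+$ with
$$f+\sum_w w\,y(w)\in S.$$

A maximal $S$-free polyhedron $K$ with $f$ in its interior generates a valid inequality $\pi^K$ for $R(f,S)$ (see Section 2 for definitions). The main theorem of Dey and Wolsey [8, Theorem 5.1], restated here as Theorem 5.1, concerns the sets $K$ that have an interior integer point and for which $K\cap\mathrm{conv}(S)$ is bounded. We know of no earlier proof other than theirs. The theorem answers two questions about such sets.

1. *On how many constraints of $P$ can an extreme $\pi^K$ depend?* In [8], facets are added to $K$ one at a time, with maximality checked at each stage, until the set is lattice-free. Lovász's description of maximal lattice-free sets [11] is then applied. Section 3 replaces this with a direct count of residue classes modulo 2.

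2. *When is $\pi^K$ extreme?* In [8], $\pi^K$ is first proved minimal, and the sublinearity of minimal functions is used to pass to a finite model. Sets with one, two and three facets are then handled separately, by listing independent tight solutions or by tilting facets. Section 4 shows directly that every perturbation of $\pi^K$ is a multiple of $\pi^K$ plus a linear function. All cases then reduce to one test: *$S\cap K$ must have the same affine hull as the boundary of $K$.*

**Example 1.1** Let $S=\mathbb Z\times\mathbb Z_+$ and $f=(\frac12,0)$.

- The wedge $\{x\mid 2|x_1-\frac12|+x_2\le1\}$ meets $S$ only in $(0,0)$ and $(1,0)$, which lie on the line $x_2=0$. Its function $2|w_1|+w_2$ stays valid when $w_2$ is added or subtracted, so it is not extreme.
- The wedge $\{x\mid x_1\ge0,\ x_1+x_2\le1\}$ meets $S$ in three non-collinear points. Its function $\max\{-2w_1,\,2w_1+2w_2\}$ is extreme.

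Several of the ideas used below are not new. Section 3 adapts Bell's proof [6] of the Doignon–Bell–Scarf theorem (see also [14, Section 16.5]), and moving constraints outwards is also the idea behind [8, Lemma 3.1]. The principle that perturbations inherit additivity relations goes back to [9]. Claim 2 in Section 4 is the classical argument that a triangle is Minkowski indecomposable (see Shephard [15]). Basu, Hildebrand and Köppe [4] study linear spaces of facet tilts for finite models with $S=\mathbb Z^m$. For lattice-free simplices, the affine hull test follows from the finite reduction, and we recall it being used in that form by Basu, Hildebrand and Molinaro [5, Section 5].

Apart from textbook facts on separation and recession cones [13], the only result we quote is Meyer's theorem [12]: *the convex hull of the integer points of a rational polyhedron is a polyhedron.*

## 2 Valid Functions and S-free Convex Sets

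The following notions are those of [8].

**Definition 2.1 (Valid and Extreme Functions)** A function $\pi:\mathbb R^2\to\mathbb R$ is *valid* if $\sum_w\pi(w)y(w)\ge1$ for all $y\in R(f,S)$. A valid $\pi$ is *extreme* if $\delta=0$ is the only function for which $\pi+\delta$ and $\pi-\delta$ are both valid.

**Definition 2.2 ($S$-free Set and Order)** A convex set $K$ is *$S$-free* if $S\cap\mathrm{int}(K)=\emptyset$. It is *maximal* if no $S$-free convex set properly contains it. Let $X=\mathrm{int}(K)\cap\mathbb Z^2$. A set $J\subseteq\{1,\dots,c\}$ is *critical* if

1. no $x\in X$ satisfies $a^j\cdot x\le b^j$ for all $j\in J$, and
2. for each $j\in J$, some $q^j\in X$ violates the $j$th of these inequalities and satisfies the others.

The *order* of $K$ with respect to $P$ is the largest size of a critical set.

An $S$-free set always has a critical set, namely any inclusion-minimal $J$ satisfying condition 1. If $X\neq\emptyset$, the order is at least 1.

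**Throughout, $K$ is a maximal $S$-free convex set with $f\in\mathrm{int}(K)$ and with $K\cap\mathrm{conv}(S)$ bounded.** We write
$$Q=\mathrm{conv}(S),\qquad T=S\cap K\subseteq\mathrm{bnd}(K).$$
Translating $f$, $S$ and $K$ together does not change $R(f,S)$, so we take $f=0$. The exception is Section 3, which does not involve $f$ and uses the original coordinates.

The next statement is essentially known (see [8, Proposition 6.3] and, without boundedness, [3]). A short proof is given in the Appendix.

**Proposition 2.1 (Polyhedrality)** *The set $2K\cap Q$ is bounded, so $S\cap 2K$ and $T$ are finite. The set $K$ is a polyhedron with an irredundant description $\{x\mid g^i\cdot x\le1,\ 1\le i\le n\}$, where $n\ge1$. There are points $p^1,\dots,p^n\in T$ with*
$$g^i\cdot p^i=1,\qquad g^k\cdot p^i<1\quad(k\ne i).\tag{1}$$

The function generated by $K$ is
$$\pi(w)=\pi^K(w)=\max_{1\le i\le n}g^i\cdot w .$$
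Thus $\mathrm{bnd}(K)=\{\pi=1\}$ and $2K=\{\pi\le2\}$.

Any sublinear (that is, convex and positively homogeneous) function $\varphi$ with $\varphi\ge1$ on $S$ is valid, since
$$\sum_w\varphi(w)y(w)\ \ge\ \varphi\Big(\sum_w w\,y(w)\Big)\ \ge\ 1\qquad\text{for all } y\in R(f,S).\tag{2}$$
In particular, $\pi$ is valid.

## 3 A Parity Bound on Facets and Order

There are four residue classes of $\mathbb Z^2$ modulo 2. Two integer points lie in the same class exactly when their midpoint is integral. We write $\dim T$ for the dimension of the affine hull $\mathrm{aff}(T)$.

**Proposition 3.1 (Parity)** *If $K$ has $n$ facets and order $t$, then*
$$t+n\le4\qquad\text{and}\qquad t+\dim T\le3 .$$

**Proof:** Let $r$ be the number of classes that meet $T$. It suffices to prove two claims.

*Claim 1: $t+r\le4$.* Let $J$ be a critical set of size $t$. Consider the integer vectors $(\beta^j)_{j\in J}$ with $\beta^j\ge b^j$ such that
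$$\text{no }x\in X\text{ satisfies }a^j\cdot x\le\beta^j\text{ for all }j\in J.\tag{3}$$
The vector $(b^j)_{j\in J}$ is one of them. There are finitely many, because (3) forces $\beta^j<a^j\cdot q^j$. Choose a maximal one. Then for each $j\in J$ there is $z^j\in X$ with
$$a^j\cdot z^j\le\beta^j+1,\qquad a^k\cdot z^j\le\beta^k\quad(k\in J\setminus\{j\}).$$
Let $u$ be the midpoint of $z^j$ and either a point of $T$ or a point $z^k$ with $k\ne j$. Then $u\in\mathrm{int}(K)$, and $a^i\cdot u\le\beta^i+\frac12$ for all $i\in J$. By (3), $u$ is not integral. Hence the points $z^j$ occupy $t$ distinct classes, none of which meets $T$.

*Claim 2: $r\ge n$ and $r\ge\dim T+1$.* Since $T=P\cap K\cap\mathbb Z^2$, the midpoint of two congruent points of $T$ belongs to $T$. By (1), the midpoint of $p^i$ and $p^k$ is interior to $K$ when $i\neq k$. So $p^1,\dots,p^n$ are pairwise incongruent.

Next, among the simplices of dimension $\dim T$ with vertices in the finite set $T$, take one that is inclusion-minimal. Its vertices are pairwise incongruent, since otherwise one of them could be replaced by the midpoint of an edge. $\square$

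## 4 Perturbations and Extreme Inequalities

**Proposition 4.1 (Extreme $\Leftrightarrow$ Spanning)** *Suppose that $K$ has at most three facets. Then $\pi$ is extreme if and only if $\mathrm{aff}(T)=\mathrm{aff}(\mathrm{bnd}(K))$.*

**Proof:** Both directions use functions of the form
$$\delta(w)=\lambda\pi(w)+h\cdot w\qquad(\lambda\in\mathbb R,\ h\in\mathbb R^2).\tag{4}$$
On $\mathrm{bnd}(K)$, such a function agrees with the affine function $\lambda+h\cdot w$.

$\Rightarrow$ Suppose that the affine hulls differ. Then some affine function $\lambda+h\cdot w$ vanishes on $T$ but not on all of $\mathrm{bnd}(K)$. The corresponding $\delta$ in (4) is nonzero and vanishes on $T$. For all sufficiently small $|\epsilon|$, the function $\varphi=\pi+\epsilon\delta$ has three properties.

- It is sublinear, because $1+\epsilon\lambda>0$.
- It is at least 1 on the finite set $S\cap2K$, because $\varphi=1$ on $T$ and $\pi>1$ on $S\setminus T$.
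- It exceeds 1 on $Q\cap\{\pi=2\}$, because this set is bounded.

If $s\in S\setminus2K$, the segment from $p^1$ to $s$ crosses $Q\cap\{\pi=2\}$. As $\varphi$ is convex and $\varphi(p^1)=1$, it follows that $\varphi(s)>1$. By (2), $\varphi$ is valid for both signs of $\epsilon$, so $\pi$ is not extreme.

$\Leftarrow$ Suppose that the affine hulls agree, and let $\delta$ be any function such that $\pi\pm\delta$ are both valid. The convex cones
$$C^i=\{w\mid g^i\cdot w\ge g^k\cdot w\text{ for all }k\}$$
cover the plane. We have $\pi(w)=g^i\cdot w$ on $C^i$, and $p^i\in\mathrm{int}(C^i)$ by (1).

*Claim 1: $\delta$ vanishes on $T$ and is linear on each $C^i$.* Suppose that $x\in T$ is a finite sum $\sum_k y_kw^k$, with $y_k\ge0$ and all $w^k$ in one cone $C^i$. This sum defines a point of $R(f,S)$ with $\sum_k y_k\pi(w^k)=\pi(x)=1$. Validity of $\pi\pm\delta$ therefore gives
$$\sum_k y_k\,\delta(w^k)=0.\tag{5}$$
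The one-term sum shows that $\delta(x)=0$.

Now let $w=\alpha u+\gamma v$, with $u,v\in C^i$ and $\alpha,\gamma\ge0$. Choose $\epsilon>0$ so small that $z=p^i-\epsilon w\in C^i$. Apply (5) to the two sums
$$p^i=z+\epsilon w\qquad\text{and}\qquad p^i=z+\epsilon\alpha u+\epsilon\gamma v .$$
Subtracting gives $\delta(w)=\alpha\delta(u)+\gamma\delta(v)$. Hence the restriction of $\delta$ to $C^i$ extends to a linear function $h^i\cdot w$ on $C^i-C^i=\mathbb R^2$.

*Claim 2: $\delta$ has the form (4).* We need a number $\lambda$ such that $h^i-\lambda g^i$ does not depend on $i$. For $n=1$ there is nothing to prove.

For $i\ne k$, take $w\neq0$ orthogonal to $g^i-g^k$. If there is a third index $l$, choose the sign of $w$ so that $g^l\cdot w\le g^i\cdot w$. Then $w\in C^i\cap C^k$, so $w$ is also orthogonal to $h^i-h^k$. Therefore
$$h^i-h^k=\lambda_{ik}(g^i-g^k)$$
for some number $\lambda_{ik}$. This settles $n=2$. For $n=3$, these equations give
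$$(\lambda_{12}-\lambda_{13})(g^1-g^2)+(\lambda_{23}-\lambda_{13})(g^2-g^3)=0 .$$
By (1), no $g^i$ lies between the other two, so $g^1,g^2,g^3$ are not collinear. Thus $\lambda_{12}=\lambda_{13}=\lambda_{23}$, which proves the claim.

By the two claims, the affine function $\lambda+h\cdot w$ vanishes on $T$, and hence on $\mathrm{bnd}(K)$. So $\delta$ vanishes on $\mathrm{bnd}(K)$. The $i$th facet of $K$ lies in $C^i$ and linearly spans $\mathbb R^2$, so $h^i=0$ for every $i$. Thus $\delta=0$. $\square$

## 5 Maximal S-free Convex Sets with an Interior Integer Point

**Theorem 5.1 (Classification; Dey and Wolsey [8])** *Let $P$ and $S$ be as in Definition 1.1. Let $K\subseteq\mathbb R^2$ be a maximal $S$-free convex set whose interior contains $f$ and at least one integer point, and suppose that $K\cap\mathrm{conv}(S)$ is bounded. Then $K$ is a polyhedron with one, two or three facets, and the following hold.*

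1. *Suppose that $\pi^K$ is extreme for $R(f,S)$. Then the order of $K$ with respect to $P$ is*
   - *(a) at most 2;*
   - *(b) at most 1, unless $K$ is a half-plane.*
2. *Extremality is determined as follows.*
   - *(a) With one facet, $\pi^K$ is extreme exactly when $\mathrm{bnd}(K)$ contains two or more points of $S$.*
   - *(b) With two facets, $\pi^K$ is extreme exactly when some facet contains two or more points of $S$.*
   - *(c) With three facets, $\pi^K$ is always extreme.*

**Proof:** The order $t$ is at least 1, so $n\le3$ by Proposition 3.1. The affine hull of $\mathrm{bnd}(K)$ is a line if $n=1$, and the plane otherwise. By Proposition 4.1,
$$\pi^K\text{ is extreme}\iff\dim T=\min\{n,2\}.\tag{6}$$
This gives (2a). Together with $t\le3-\dim T$, it also gives (1a) and (1b).

(2b) If each facet contains only one point of $S$, then $T=\{p^1,p^2\}$ and $\dim T=1$. If some facet, say the first, contains two, they span the line $g^1\cdot x=1$. This line misses $p^2$, so $\dim T=2$. Now apply (6).

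(2c) By (1), no $p^i$ lies between the other two. Hence $\dim T=2$, and (6) applies. $\square$

## 6 Concluding Remarks

The model in [8] also assumes that $\mathrm{conv}(S)$ is full-dimensional and that $f$ is a rational, nonintegral point of $\mathrm{conv}(S)$. None of this was used above. Allowing $f\notin\mathrm{conv}(S)$ is what gives (2a) content, since the interior of an $S$-free half-plane is disjoint from $\mathrm{conv}(S)$.

The interior integer point served only to ensure that $n\le3$. Proposition 4.1 therefore also shows that maximal lattice-free triangles generate extreme functions for $S=\mathbb Z^2$, a result of [7]. It does not cover lattice-free quadrilaterals, which lie outside Theorem 5.1 and are governed by the ratio condition of [7].

## Appendix

The proof below is the standard argument for finite $S$ (see Averkov [2, Section 3 and Lemma 4.4]), applied inside $2K$. Recall that $f=0\in\mathrm{int}(K)$.

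**Proof of Proposition 2.1:** The set $K$ is closed by maximality, since its closure has the same interior. The set $Q$ is a polyhedron by Meyer's theorem.

*Claim 1: $2K\cap Q$ is bounded.* Suppose that $K\cap Q=\emptyset$. Separation gives $g\ne0$ with $\sup_{x\in K}g\cdot x\le\mu:=\inf_{x\in Q}g\cdot x$. The infimum is attained because $Q$ is a polyhedron. The half-plane $\{x\mid g\cdot x\le\mu\}$ is then $S$-free, contains $K$ and meets $Q$, contrary to maximality.

So $K\cap Q\subseteq 2K\cap Q$ are nonempty closed convex sets. Both have recession cone $\mathrm{rec}(K)\cap\mathrm{rec}(Q)$. The first is bounded, and hence so is the second.

*Claim 2: $K$ is a polyhedron.* By Claim 1, the set $F=S\cap2K$ is finite. For each $s\in F$, choose a closed half-plane that contains $K$ and does not have $s$ in its interior. Let $H$ be the intersection of these half-planes. Then $H\cap2K$ is $S$-free and contains $K$, so it equals $K$. If there were a point $x\in H\setminus K$, the segment $[0,x]\subseteq H$ would contain a point of $2K\setminus K$, which is impossible. Hence $K=H$.

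Since $0\in\mathrm{int}(K)$ and $K\ne\mathbb R^2$, the set $K$ has an irredundant description $g^i\cdot x\le1$, $1\le i\le n$, with $n\ge1$.

*Claim 3: the points $p^i$ exist.* For $0<\epsilon\le1$, relax the $i$th inequality to $g^i\cdot x\le1+\epsilon$. The resulting set properly contains $K$ and lies in $2K$, so its interior contains a point of $F$. As $F$ is finite, a single point $p^i$ serves for arbitrarily small $\epsilon$. It satisfies $g^k\cdot p^i<1$ for $k\ne i$, and $g^i\cdot p^i\le1$. The last inequality is an equality because $K$ is $S$-free. $\square$
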